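# Many-Objective Kinodynamic Motion Planning with Smooth Additive Costs: Tight Bounds on Pareto Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-objective kinodynamic planners store a set of non-dominated partial solutions at each location. The standard bounds on these sets are exponential either in the number $N$ of objectives or in the inverse accuracy $1/\varepsilon$. We determine the worst-case growth for Lipschitz systems of fixed dimension over a bounded horizon, with costs that are line integrals of fields having $s$ bounded derivatives. For all $N\ge2$ and small $\varepsilon$, the number of plans needed to approximate the Pareto front within additive error $\varepsilon$ is $\exp\Theta(H)$, for an explicit function $H(N,\varepsilon)$. This is exponential in $N$ only up to $N\approx\varepsilon^{-2/(2s+1)}$. When $N$ is any larger power of $1/\varepsilon$, $H$ has order $\varepsilon^{-2/(2s+1)}\log^{1/(2s+1)}(1/\varepsilon)$. We give a deterministic planner that matches every plan of clearance $\varepsilon$, within $\varepsilon$ in each cost, in $N\exp O(H)$ operations. It also solves the constrained problem, with budgets exceeded by at most $\varepsilon$. Under the randomized Gap Exponential Time Hypothesis, even one constrained plan requires time $\exp\Omega(H)$ when $N\ge3$ is fixed or is a fixed power of $1/\varepsilon$. Both lower bounds hold in the plane without obstacles.

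## I. Introduction

A robot's motion is often judged by many criteria at once. A delivery drone may have a noise budget for every building near its route, and an autonomous car may be scored against a long list of rules [2]. In such tasks the number $N$ of objectives is part of the input, and it matters how quickly planning becomes harder as $N$ grows.

On graphs, the usual approach keeps one path per cell of a grid in cost space. This gives approximation schemes for fixed $N$, with $N-1$ in the exponent [3], [4]. When $N$ is unbounded, minimizing the largest cost of a path has no constant-factor polynomial-time approximation unless NP has quasi-polynomial algorithms [5]. Polylogarithmic factors are achievable in quasi-polynomial time [6]. These results allow arbitrary edge costs and do not exploit continuity.

For continuous systems, Mitchell and Sastry [7] sweep over weighted sums, which recovers the convex part of the Pareto front. Kumar and Vladimirsky [8] recover the whole front by adding one dimension to the Hamilton–Jacobi equation for each constraint. Their grid is again exponential in $N$.

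Among sampling-based methods, Razzaq, Theurkauf, Ahmed, and Lahijanian [1] recently extended Stable Sparse-RRT [9] to constrained and Pareto-optimal planning. They show that one representative per neighborhood can be insufficient, and they keep a *representative set* instead. Vielmetti et al. [10] develop a stochastic counterpart for two objectives. Both analyses are asymptotic. The authors of [1] note that their Pareto planner slows down in high-dimensional cost spaces and that the growth of representative sets hinders real-time use. This raises two questions: how large must such sets be, and can any planner avoid the corresponding work?

Two elementary bounds are available. A cost grid leaves $O(1/\varepsilon)^{N-1}$ representatives, and a net of all Lipschitz trajectories leaves $\exp O(1/\varepsilon)$ [11]. We are not aware of an earlier sharp bound in both parameters.

This work answers both questions for smooth additive costs. The key observation is that a trajectory is one-dimensional, whatever the dimension of its state space. Once it is known at resolution $1/n$, its unresolved detail contributes $n$ terms of size $n^{-s-1}$ to each cost. With $O(n)$ further bits, their sum can be described to accuracy about $n^{-s-1/2}$ in all objectives simultaneously, and $N$ enters only through a logarithm.

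Our contributions, for fixed dimension and bounded horizon, are as follows.

- We show that the worst-case size of an $\varepsilon$-approximate Pareto set is $\exp\Theta(H)$, with $H$ given in (3) (Theorem 2). For $N=\lceil1/\varepsilon\rceil$, the elementary bounds give $1/\varepsilon$ in the exponent. Up to logarithms, the true exponent is $\varepsilon^{-2/3}$ for Lipschitz cost fields and $\varepsilon^{-2/5}$ for fields with Lipschitz derivatives.
- We give a planner that attains this bound against all plans of clearance $\varepsilon$, with one extra factor $N$ in its running time (Theorem 1). It needs no steering function, controllability assumption, or knowledge of $s$.
- We show that, under randomized Gap-ETH, a single constrained plan needs the same exponent up to a constant, for $N\ge3$ fixed or a fixed power of $1/\varepsilon$ (Theorem 3).
- We show that the same planner takes time linear in $N$ and quasi-polynomial in $1/\varepsilon$ for uniformly analytic cost fields, again at clearance $\varepsilon$ (Corollary 1).

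The proofs use several known tools: the covering method of Maurey and Carl [12], [13], multiscale polynomial approximation [14], extremal aiming [15], and the Hadamard amplification of Charikar, Newman, and Nikolov [16]. The rate $n^{-s-1/2}$ is familiar from randomized quadrature [17], and lattice planning with a safety margin goes back to Donald et al. [18].

## II. Problem Formulation

The robot obeys
$$\dot x=f(x,u),\qquad x(0)=0,\qquad x\in\mathbb R^d,\quad u\in\mathbb U=[-1,1]^m. \tag{1}$$
We assume $\|f\|\le L$ and $\|f(x,u)-f(x',u')\|\le L(\|x-x'\|+\|u-u'\|)$. Controls are measurable, and time is scaled so that durations are at most $1$. The free set $\mathbb X_f$ and goal set $\mathbb X_G\subseteq\mathbb X_f$ are arbitrary. We write $\mathcal B_r(x)$ for the closed Euclidean ball.

**Definition 1 (Motion plan).** A trajectory $\pi:[0,T]\to\mathbb R^d$ of (1), with $T\le1$, is a *motion plan* if it stays in $\mathbb X_f$ and $\pi(T)\in\mathbb X_G$. It is *$\delta$-clear* if $\mathcal B_\delta(\pi(t))\subseteq\mathbb X_f$ for all $t$ and $\mathcal B_\delta(\pi(T))\subseteq\mathbb X_G$.

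**Assumption 1 (Smooth additive costs).** Fix an integer $s\ge1$. The cost vector $C=(c_1,\dots,c_N)$, with $N\ge2$, has components
$$c_i(\pi)=\int_0^T\langle g_i(\pi(t)),\dot\pi(t)\rangle\,dt. \tag{2}$$
For each component of each field $g_i:\mathbb R^d\to\mathbb R^d$, all partial derivatives of orders $0,\dots,s-1$ are bounded by $L$ and are $L$-Lipschitz.

Form (2) includes the usual integral costs. If $\phi(x,u)$ is bounded and Lipschitz, append a coordinate $z$ with $\dot z=\phi(x,u)$. Every cost $\int\ell_i(x)\phi(x,u)\,dt$ then equals $\int\ell_i(x)\,dz$. Three extra coordinates thus accommodate any number of state-weighted time, length, and energy costs. Bottleneck costs, such as minimum clearance, are not covered. We also use (2) for Lipschitz curves that are not trajectories.

**Definition 2 ($\varepsilon$-Dominance).** A plan $\pi$ *$\varepsilon$-dominates* $\pi'$ if $c_i(\pi)\le c_i(\pi')+\varepsilon$ for all $i$. A set of plans $\varepsilon$-dominates $\pi'$ if one of its members does.

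Let $\varepsilon\in(0,1/2]$ and $\delta>0$. We study finite-accuracy versions of Problems 2 and 3 of [1].

### A. Constrained-Optimal Motion Planning

**Problem 1.** Suppose that some $\delta$-clear plan meets given budgets $\bar c_1,\dots,\bar c_{N-1}$. Compute a plan $\pi$ with $c_i(\pi)\le\bar c_i+\varepsilon$ for $i<N$, and with $c_N(\pi)\le c_N(\pi^*)+\varepsilon$ for every $\delta$-clear plan $\pi^*$ that meets the budgets.

### B. Pareto-Optimal Motion Planning

**Problem 2.** Compute a set of plans that $\varepsilon$-dominates every $\delta$-clear plan.

A planner may evaluate $f$ and the $g_i$ at points, and may test whether a ball lies in $\mathbb X_f$ or $\mathbb X_G$. Each such query and each arithmetic step counts as one operation. Constants hidden by $O$, $\Omega$, $\Theta$, and $\lesssim$ depend only on $d,m,s,L$ and on other parameters declared fixed. Logarithms are natural.

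*Approach overview.* Put $K=\varepsilon^{-2/(2s+1)}$ and
$$H=H(N,\varepsilon)=\begin{cases}N\log(2+K/N),&N\le K,\\[2pt] \min\{K\log^{1/(2s+1)}(2+N/K),\ \varepsilon^{-1/s}\},&N>K.\end{cases} \tag{3}$$
In both cases $H\ge\log(1+K)\gtrsim\log(1/\varepsilon)$. We first cover the cost vectors of all Lipschitz curves by $e^{O(H)}$ small balls. This bounds the representative sets of a planner that builds long trajectories from short ones. For the lower bounds, we encode $\Omega(H)$ binary decisions in one trajectory.

## III. Preliminaries

### A. Covering Numbers

For $S\subset\mathbb R^N$, let $\operatorname{Ent}(S,r)$ be the logarithm of the least number of closed $\ell_\infty$-balls of radius $r$ that cover $S$. We use three standard facts.

- **(F1)** $\operatorname{Ent}(S+S',r+r')\le\operatorname{Ent}(S,r)+\operatorname{Ent}(S',r')$.
- **(F2)** If $S$ lies in a subspace of dimension $M$ and $0<\vartheta\le1$, then $\operatorname{Ent}(S,\vartheta r)\le\operatorname{Ent}(S,r)+M\log(1+4/\vartheta)$. This is the volume bound applied to the part of $S$ in each ball.
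- **(F3)** A subset of $S$ with pairwise distances greater than $2r$ has at most $e^{\operatorname{Ent}(S,r)}$ points.

Define $\psi(k)=\min\{1,\sqrt{\log(2+N/k)/k}\}$. This function is nonincreasing and satisfies $\psi(k/2)\le2\psi(k)$. The following estimate is of Maurey–Carl type [12], [13]. Appendix A proves it for completeness.

**Lemma 1.** Let $Q$ be the convex hull of $M$ vectors in $[-1,1]^N$ and their negatives. For every integer $k\ge1$,
$$\operatorname{Ent}(Q,3\psi(k))\lesssim k\log(2+M/k).$$

### B. The Gap Exponential Time Hypothesis

**Hypothesis (Randomized Gap-ETH [19], [20]).** There are constants $\zeta_0,\beta_0>0$ and an integer $B_0$ with the following property. Consider 3-CNF formulas on $v$ variables, each occurring at most $B_0$ times. No randomized algorithm with time $O(2^{\beta_0v})$ and error at most $1/3$ distinguishes satisfiable formulas from those in which every assignment violates at least a $\zeta_0$ fraction of the clauses.

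This bounded-occurrence form follows from the usual one, with $O(v)$ clauses, by the linear-size reduction of [21]. Only Theorem 3 uses the hypothesis.

## IV. Pareto-Optimal Motion Planning by Doubling

Our planner, DyadicPareto, adopts the representative sets of [1]. It stores one set for each pair of endpoints and each dyadic duration. Short segments with common endpoints have nearly equal costs, so they can be pruned at a fine tolerance without producing large sets.

Let $\eta=\min\{\varepsilon,\delta\}$ and $L'=L+\sqrt d$. Let $h$ be the largest power of two not exceeding $\kappa\eta^2$, where $\kappa=\kappa(d,m,L)>0$ is a small constant. The nodes are
$$V=\{a\in h^2\mathbb Z^d:\ \|a\|\le L',\ \mathcal B_{\delta/2}(a)\subseteq\mathbb X_f\}.$$
A node $a$ is a *goal node* if $\mathcal B_{\delta/2}(a)\subseteq\mathbb X_G$.

For $a\in V$ and $u\in\mathbb U\cap h\mathbb Z^m$, round $a+hf(a,u)$ to a nearest point $b\in h^2\mathbb Z^d$. If $b\in V$, add an edge from $a$ to $b$ with control $u$ and estimated cost $(\langle g_i(a),b-a\rangle)_{i\le N}$. Also add an *idle loop* of zero cost at every node. Each edge has duration $h$.

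For a walk $w$, let $\hat C(w)$ be the sum of its estimated edge costs. Let $\gamma_w$ be the polygonal curve through its nodes, which is $L'$-Lipschitz. If $w$ starts at $0$, its *execution* $\pi_w$ is the trajectory obtained by deleting the idle loops and applying each remaining control for time $h$.

The routine $\operatorname{Thin}(\mathcal W,\rho)$ scans a list of walks in any order. It keeps $w$ unless some already kept $w'$ satisfies $\hat C(w')\le\hat C(w)+\rho$ in every component.

**Algorithm 1 (DyadicPareto).**

1. If $0\notin V$, return the empty set.
2. For $a,b\in V$, let $R_h(a,b)$ contain one edge from $a$ to $b$, if there is one.
3. For $\tau=2h,4h,\dots,1$, put $\rho_\tau=\varepsilon\tau^{3/2}/8$. For all $a,b\in V$, set
$$R_\tau(a,b)=\operatorname{Thin}\big(\{ww':p\in V,\ w\in R_{\tau/2}(a,p),\ w'\in R_{\tau/2}(p,b)\},\ \rho_\tau\big).$$
4. Set $P=\operatorname{Thin}\big(\bigcup_{b\text{ goal}}R_1(0,b),\ \varepsilon/4\big)$.
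5. For Problem 2, return $\{\pi_w:w\in P\}$. For Problem 1, consider the $w\in P$ with $\hat C_i(w)\le\bar c_i+7\varepsilon/8$ for all $i<N$, and execute one that minimizes $\hat C_N$.

## V. Analysis

We first bound the number of distinguishable cost vectors, then analyze the planner, and finally give the lower bounds. The proofs are in the appendix.

### A. Size of Representative Sets

**Lemma 2 (Covering the cost space).** Fix $\Lambda\ge\max\{1,L\}$, and let Assumption 1 hold. Let $\Gamma$ be a set of $\Lambda$-Lipschitz curves on $[0,\tau]$, where $0<\tau\le1$. Suppose that the curves share both endpoints, or that $\tau=1$ and they all start at $0$. Then
$$\operatorname{Ent}\big(C(\Gamma),\ \varepsilon\tau^2/\Lambda\big)\lesssim H(N,\varepsilon).$$

The factor $\tau^2$ explains the choice of $\rho_\tau$. A tolerance of order at least $\varepsilon\tau^2$ keeps the sets small. A plan contains $1/\tau$ segments of duration $\tau$, so the total pruning error is $\sum_\tau\rho_\tau/\tau$. The exponent $3/2$ meets both requirements.

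### B. Analysis of DyadicPareto

**Lemma 3 (Discretization).** For sufficiently small $\kappa$, the following hold.

(a) Every walk of duration $\tau\in[h,1]$ satisfies $\|\hat C(w)-C(\gamma_w)\|_\infty\le\rho_\tau/4$.

(b) If $w$ has duration $1$ and leads from $0$ to a goal node, then $\pi_w$ is a motion plan and $\|C(\pi_w)-\hat C(w)\|_\infty\le\varepsilon/8$.

(c) For every $\delta$-clear plan $\pi^*$, some walk as in (b) satisfies $\|\hat C(w)-C(\pi^*)\|_\infty\le\varepsilon/8$.

**Theorem 1 (Correctness and running time).** For dynamics (1) and costs satisfying Assumption 1, DyadicPareto solves Problems 1 and 2. Each representative set, and the output, has $e^{O(H)}$ elements. The number of operations is
$$N\,\eta^{-O(1)}\,e^{O(H)},$$
which is $Ne^{O(H)}$ when $\delta\ge\varepsilon$.

### C. Lower Bounds

Both lower bounds use the obstacle-free planar system
$$x=(t,y),\quad \dot t=1,\quad\dot y=u\in[-1,1],\qquad\mathbb X_f=\mathbb R^2,\quad\mathbb X_G=\{t\ge1/2\}. \tag{4}$$
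The costs are $\int\ell(t,y)\,dt$ with piecewise-polynomial $\ell$ taking values in $[1/4,3/4]$. They are therefore also monotone and non-degenerate in the sense of [1].

**Lemma 4 (Encoding binary decisions).** For any matrix $A\in[-1,1]^{N'\times n}$, there are such costs $c_0$ and $c_1^\pm,\dots,c_{N'}^\pm$ that satisfy Assumption 1 with $L=2$ and have the following properties. Here $\theta=\kappa_1n^{-s-1}$, with $\kappa_1>0$ depending only on $s$.

(a) For every plan, of duration $T$, there are $\xi\in[-1,1]^n$ and $D\ge0$ with
$$c_i^\pm=\tfrac T2\pm\theta(A\xi)_i,\qquad c_0=\tfrac T2-\theta(n-D),\qquad\min_{\sigma\in\{\pm1\}^n}\|\xi-\sigma\|_1\lesssim D.$$

(b) For every $\sigma\in\{\pm1\}^n$, there is an $\varepsilon$-clear plan $\pi_\sigma$ with $T=\frac12+\varepsilon$, $\xi=\sigma$, and $D=0$.

A single decision may change the costs by much less than $\varepsilon$. The next lemma makes a constant fraction of changed decisions visible in some objective.

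**Lemma 5 (Amplification).** Fix $\zeta\in(0,1]$ and $\Lambda\ge1$. There is $\kappa_2>0$ such that the following holds whenever $N'\ge N/4$ and $1\le n\le\kappa_2H(N,\varepsilon)$. In randomized time polynomial in $N'$ and $n$, one can generate a rational $W\in[-1,1]^{N'\times n}$ such that, with probability at least $0.95$,
$$\|Wz\|_\infty\ge\Lambda\varepsilon n^{s+1}$$
for all $z\in\{-6,\dots,6\}^n$ with at least $\zeta n$ nonzero entries.

**Theorem 2 (Size of the Pareto front).** Let $N\ge2$, and let $\varepsilon$ be at most a constant $\varepsilon_0(s)>0$.

(a) Every instance satisfying (1) and Assumption 1 has a set of $e^{O(H)}$ plans that $\varepsilon$-dominates all plans.

(b) For system (4), there are $N$ costs satisfying Assumption 1 with $L=2$ such that every set of plans that $\varepsilon$-dominates all $\varepsilon$-clear plans has $e^{\Omega(H)}$ elements.

For Problem 2, the exponent in Theorem 1 is thus optimal up to a constant, without any complexity assumption. Problem 1 asks for only one plan, so it needs a computational lower bound. In that bound, an algorithm is a randomized Turing machine. It receives the costs explicitly, outputs a piecewise-constant control with rational data, and succeeds with probability at least $2/3$.

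**Theorem 3 (Hardness of constrained planning).** Assume randomized Gap-ETH. There is $\kappa_3>0$, depending only on $s$ and the constants of that hypothesis, with the following property. Let $N$ be a fixed integer at least $3$, or let $N=\lceil\varepsilon^{-a}\rceil$ for a fixed rational $a>0$. Then no algorithm solves Problem 1 with $\delta=\varepsilon$ in time $O(e^{\kappa_3H})$ as $\varepsilon\to0$, even for system (4) with the costs of Lemma 4.

## VI. Case Studies

The following cases are consequences of the analysis. We report no experiments.

*Case Study 1 – Increasing the number of objectives.* Evaluating (3) as $\varepsilon\to0$ gives the table below, where constants may depend on $a$. The state dimension affects the constants but none of the powers of $\varepsilon$ shown.

| Number of objectives $N$ | Order of $\log$(worst-case Pareto set size) |
|---|---|
| fixed | $N\log(1/\varepsilon)$ |
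| $\lceil\varepsilon^{-a}\rceil$, $0<a<\frac2{2s+1}$ | $\varepsilon^{-a}\log(1/\varepsilon)$ |
| $\lceil\varepsilon^{-a}\rceil$, $a=\frac2{2s+1}$ | $\varepsilon^{-2/(2s+1)}$ |
| $\lceil\varepsilon^{-a}\rceil$, $a>\frac2{2s+1}$ | $\varepsilon^{-2/(2s+1)}\log^{1/(2s+1)}(1/\varepsilon)$ |
| at least $\exp(\varepsilon^{-1/s})$ | $\varepsilon^{-1/s}$ |

*Case Study 2 – Many Gaussian hazards.* Algorithm 1 does not use $s$, so it benefits from additional regularity without modification.

**Corollary 1 (Analytic costs).** In the setting of Theorem 1, suppose that the $g_i$ depend only on the same $q$ coordinates. Suppose also that, for a fixed $L_1$ and every integer $p\ge0$, each $g_i$ is within $L_1e^{-p/L_1}$ on $\mathcal B_{L'}(0)$ of a polynomial field of degree at most $p$ in those coordinates. Then DyadicPareto uses $N\exp O(\log^{q+1}(1/\eta))$ operations.

The benchmarks in [1] include the integral of a planar Gaussian with respect to path length. Consider $N$ such costs with arbitrary centers, bounded heights, and widths bounded below. The Gaussians extend holomorphically, with a common bound, to a fixed complex neighborhood of the workspace. Their Chebyshev series therefore converge at a common geometric rate. With path length appended to the state, Corollary 1 gives $N\exp O(\log^3(1/\eta))$ operations.

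## VII. Conclusion

For smooth additive costs, fixed dimension, and bounded horizon, the single function $H(N,\varepsilon)$ determines the worst-case size of an approximate Pareto front up to a constant in the exponent. A planner based on representative sets attains this bound. Under randomized Gap-ETH, and for the values of $N$ in Theorem 3, no method improves the order of the exponent even for one constrained plan.

The lattice in Algorithm 1 is very fine, and we make no claim of practical speed. It remains open whether a forward sampling-based tree can attain the same bound. Our results also do not cover exact lexicographic optimization, bottleneck objectives, or $N$ unrelated nonlinear functions of the control.

## Appendix

### A. Proof for Lemma 1

If $\psi(k)=1$, one ball suffices. Otherwise, put $q=2+N/k$ and $\rho=\sqrt{8\log(q)/k}\le3\psi(k)$.

Any $v\in Q$ is the mean of a random choice among the $2M$ signed vectors. Let $\bar v$ average $k$ independent such choices. Obtain $z\in\mathbb Z^N$ by rounding $(v-\bar v)/\rho$ toward zero, so that $\|v-\bar v-\rho z\|_\infty\le\rho$. Hoeffding's inequality gives
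$$\mathbb E|z_i|\le\sum_{l\ge1}2e^{-kl^2\rho^2/2}=\sum_{l\ge1}2q^{-4l^2}\le q^{-2}.$$
Some outcome therefore has $\|z\|_1\le N/q^2\le k/q$. The number of such integer vectors is at most
$$q^{k/q}\sum_{z\in\mathbb Z^N}q^{-\|z\|_1}=q^{k/q}\Big(\frac{q+1}{q-1}\Big)^N\le e^{k+4N/q}\le e^{5k}.$$
There are at most $\binom{2M+k}{k}\le(e(1+2M/k))^k$ possible averages. The points $\bar v+\rho z$ are the required centers. ∎

### B. Proof for Lemma 2

*Step 1: Rescaling.* Suppose that the curves run from $a$ to $b$. Write $\gamma(t)=a+\tau\tilde\gamma(t/\tau)$ and $\tilde g_i(y)=(g_i(a+\tau y)-g_i(a))/\tau$. Then
$$c_i(\gamma)=\langle g_i(a),b-a\rangle+\tau^2\int_0^1\langle\tilde g_i(\tilde\gamma),\dot{\tilde\gamma}\rangle\,dt.$$
The first term is common to all curves. The derivatives of $\tilde g_i$ of order less than $s$ are bounded by $L$ at the origin, and those of order $s-1$ are $L$-Lipschitz. We use only these two properties below. It thus suffices to treat $\tau=1$ and $\gamma(0)=0$.

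*Step 2: Expansion by scale.* The dyadic intervals of level $j\ge0$ are the $2^j$ equal parts of $[0,1]$. For such an interval $I$, let $p_I$ be a nearest point of $2^{-j}\mathbb Z^d$ to the value of $\gamma$ at the left end of $I$. If $I'$ is the parent of $I$, then
$$\|\gamma(t)-p_I\|\lesssim2^{-j}\quad(t\in I),\qquad\|p_I-p_{I'}\|\lesssim2^{-j}. \tag{5}$$
Let $\mathcal T_pg$ be the Taylor polynomial of degree $s-1$ of $g$ at $p$. For $|\alpha|<s$,
$$\|\partial^\alpha(g_i-\mathcal T_pg_i)(x)\|\lesssim\|x-p\|^{s-|\alpha|}. \tag{6}$$
Put $\Delta_Ig_i=\mathcal T_{p_I}g_i-\mathcal T_{p_{I'}}g_i$, with $\Delta_{[0,1]}g_i=\mathcal T_0g_i$. Define $v_j\in\mathbb R^N$ by
$$(v_j)_i=\sum_{I\text{ of level }j}\int_I\langle\Delta_Ig_i(\gamma),\dot\gamma\rangle\,dt.$$
The partial sums over $j$ telescope, so (5) and (6) give $C(\gamma)=\sum_{j\ge0}v_j$.

Expand the $r$-th component of $\Delta_Ig_i$ in the monomials $(2^j(x-p_I))^\alpha$, $|\alpha|<s$. Collect the coefficients over $i$ into a vector $a_{I,r,\alpha}\in\mathbb R^N$. This vector is determined by $(j,p_I,p_{I'},r,\alpha)$. By (5) and (6), or by the bound at the origin when $j=0$, we have $\|a_{I,r,\alpha}\|_\infty\lesssim2^{-js}$. Moreover,
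$$v_j=\sum_{I,r,\alpha}\mu_{I,r,\alpha}\,a_{I,r,\alpha},\qquad\mu_{I,r,\alpha}=\int_I(2^j(\gamma-p_I))^\alpha\,\dot\gamma_r\,dt. \tag{7}$$
Each $\mu_{I,r,\alpha}$ is $O(2^{-j})$, so their absolute values sum to $O(1)$.

*Step 3: Fixing the coarse shape.* Let $n=2^J$. Group the curves according to their points $p_I$ at levels $j\le J$. By (5), each $p_I$ has $O(1)$ possible values given $p_{I'}$. There are therefore $e^{O(n)}$ groups.

Fix one group, and let $S_j$ be the set of its vectors $v_j$. By (7), $S_j\subseteq O(2^{-js})\,Q_j$, where $Q_j$ is a hull as in Lemma 1 generated by $M_j$ vectors. For $j\le J$, we have $M_j\lesssim2^j$. For $j=J+l$, each $p_I$ lies within $O(2^{-J})$ of one of $n$ fixed points, and $p_{I'}$ has $O(1)$ values given $p_I$. Hence $M_{J+l}\lesssim n2^{ld}$.

*Step 4: Covering each level.* Put $r_n=n^{-s}\psi(n)$.

For $j\le J$, Lemma 1 with $k=2^j$ covers $S_j$ by $e^{O(2^j)}$ balls of radius $O(2^{-js}\psi(2^j))=O(2^{(s+1)(J-j)}r_n)$. The span of $S_j$ has dimension $O(2^j)$. Applying (F2) with $\vartheta=2^{-(s+2)(J-j)}$ gives
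$$\operatorname{Ent}\big(S_j,\ O(2^{-(J-j)}r_n)\big)\lesssim2^j(1+J-j). \tag{8}$$

For $j=J+l$ with $l\ge1$, let $k=n2^{-\lfloor l/2\rfloor}$. If $k\ge1$, then $k$ is an integer and $\psi(k)\le2^{l/2}\psi(n)$. Since $s\ge1$, Lemma 1 gives
$$\operatorname{Ent}\big(S_{J+l},\ O(2^{-l/2}r_n)\big)\lesssim n(1+l)2^{-l/2}. \tag{9}$$
If $k<1$, then $2^{l/2}>n\gtrsim1/\psi(n)$. In this case $S_{J+l}$ lies in a single ball about $0$ of radius $O(2^{-js})=O(2^{-l/2}r_n)$.

Over all levels, the radii sum to $O(r_n)$ and the right sides of (8) and (9) sum to $O(n)$. Apply (F1) and take the union over groups. For a constant $\beta\ge1$, this yields
$$\operatorname{Ent}\big(C(\Gamma),\ \beta n^{-s}\psi(n)\big)\le\beta n. \tag{10}$$
After doubling $\beta$, (10) holds for every real $n\ge1$, by rounding $n$ up to a power of two.

*Step 5: Choosing $n$.* If $N\le K$, take $n=N$. The radius in (10) is $O(N^{-s-1/2})=O(\varepsilon(K/N)^{s+1/2})$. Fact (F2), in dimension $N$, reduces it to $\varepsilon/\Lambda$ while adding $O(N\log(2+K/N))$ to the entropy.

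If $N>K$, then $H\ge K$. We claim that $H^{-s}\psi(H)\le\varepsilon$. If $H=\varepsilon^{-1/s}$, this follows from $\psi\le1$. Otherwise,
$$H^{-s}\psi(H)\le H^{-s-1/2}\sqrt{\log(2+N/K)}=K^{-s-1/2}=\varepsilon.$$
Taking $n=\beta\Lambda H$ in (10) completes the proof. ∎

### C. Proof for Lemma 3

Let $\gamma,\tilde\gamma$ be $L'$-Lipschitz curves on $[0,1]$ that start at $0$. Integration by parts gives
$$c_i(\gamma)-c_i(\tilde\gamma)=\int_0^1\langle g_i(\gamma)-g_i(\tilde\gamma),\dot\gamma\rangle\,dt+\langle g_i(\tilde\gamma(1)),\gamma(1)-\tilde\gamma(1)\rangle-\int_0^1\Big\langle\tfrac{d}{dt}g_i(\tilde\gamma),\gamma-\tilde\gamma\Big\rangle dt.$$
Hence
$$\|C(\gamma)-C(\tilde\gamma)\|_\infty\lesssim\sup_t\|\gamma(t)-\tilde\gamma(t)\|. \tag{11}$$
We extend shorter curves to $[0,1]$ by keeping them at their endpoints, which does not change their costs.

(a) The estimate on each edge differs from the line integral by $O(h^2)$. The total error is $O(h\tau)\le O(\sqrt h\,\tau^{3/2})\le O(\sqrt\kappa)\,\rho_\tau$.

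(b) Delete the idle loops, and call the remaining nodes $a_0,a_1,\dots$. The Euler and rounding errors are $O(h^2)$ per step. Thus $e_j=\|a_j-\pi_w(jh)\|$ satisfies $e_{j+1}\le(1+Lh)e_j+O(h^2)$, and so $e_j=O(h)$. For small $\kappa$, every point of $\pi_w$ is within $\delta/2$ of a node, and its endpoint is within $\delta/2$ of a goal node. Hence $\pi_w$ is a plan. The cost bound follows from (11) and the $O(h)$ estimate in (a).

(c) We use extremal aiming [15]. Let $\pi^*$ have control $u^*$ and duration $T$. Put $a_0=0$ and $e_j=a_j-\pi^*(jh)$. For $j<\lfloor T/h\rfloor$, choose a lattice control $u_j$ that minimizes $\langle e_j,f(a_j,u)\rangle$, and let $a_{j+1}$ be the rounded Euler step.

Every value of $u^*$ is within $O(h)$ of a lattice control. For $t\in[jh,(j+1)h]$, it follows that
$$\langle e_j,\ f(a_j,u_j)-f(\pi^*(t),u^*(t))\rangle\le O\big(\|e_j\|(\|e_j\|+h)\big).$$
The increment $e_{j+1}-e_j$ is the integral of this velocity difference plus a rounding error $O(h^2)$, and its norm is $O(h)$. Therefore
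$$\|e_{j+1}\|^2\le(1+O(h))\|e_j\|^2+O(h^2),$$
which gives $\|e_j\|=O(\sqrt h)=O(\sqrt\kappa\,\eta)$.

For small $\kappa$, each $a_j$ is within $\delta/2$ of $\pi^*(jh)$, and the last is within $\delta/2$ of $\pi^*(T)$. Also $\|a_j\|\le L'$. Thus all $a_j$ belong to $V$, and the last is a goal node. Pad the walk with idle loops to duration $1$. Its polygon is uniformly within $O(\sqrt h)$ of $\pi^*$, so (a) and (11) give the cost bound. ∎

### D. Proof for Theorem 1

*Correctness.* Set $E_h=0$ and $E_\tau=2E_{\tau/2}+\rho_\tau$. We claim that for every walk $w$ from $a$ to $b$ of dyadic duration $\tau$, some $w'\in R_\tau(a,b)$ has $\hat C(w')\le\hat C(w)+E_\tau$ in every component.

For $\tau=h$, this holds because parallel edges have equal estimated costs. For larger $\tau$, split $w$ at its middle node and replace both halves inductively. The result is a candidate in Step 3, and thinning adds at most $\rho_\tau$. This proves the claim, with
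$$E_1=\sum_\tau\frac{\rho_\tau}{\tau}\le\frac\varepsilon8\sum_{j\ge0}2^{-j/2}<\frac\varepsilon2.$$

By Lemma 3(c) and Step 4, every $\delta$-clear plan $\pi^*$ has a corresponding $w\in P$ with
$$\hat C(w)\le C(\pi^*)+\tfrac\varepsilon8+\tfrac\varepsilon2+\tfrac\varepsilon4=C(\pi^*)+\tfrac{7\varepsilon}8.$$
By Lemma 3(b), execution produces a plan and adds at most $\varepsilon/8$. This solves Problem 2. If $\pi^*$ meets the budgets, then $w$ is eligible in Step 5. The selected walk has no larger $\hat C_N$, so its execution solves Problem 1.

*Size.* The estimated costs of two walks kept by $\operatorname{Thin}(\cdot,\rho)$ are more than $\rho$ apart in $\ell_\infty$. By Lemma 3(a), the vectors $C(\gamma_w)$ for $w\in R_\tau(a,b)$ are thus more than $\rho_\tau/2\ge\varepsilon\tau^2/16$ apart. Lemma 2 with $\Lambda=\max\{L',32\}$, together with (F3), bounds their number by $R=e^{O(H)}$. The same argument applies to $P$, whose polygons have duration $1$ and start at $0$.

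*Time.* We have $|V|\lesssim h^{-2d}$, and building the graph takes $O(Nh^{-2d-m})$ operations. There are $\log_2(1/h)$ rounds. Each has at most $|V|^3R^2$ candidates, and each candidate needs $O(NR)$ operations. Walks are stored as pointers to their halves. The total is $N\eta^{-O(1)}e^{O(H)}$. The last statement follows from $H\gtrsim\log(1/\varepsilon)$. ∎

### E. Proof for Lemma 4

Put $\omega=1/(8n)$, $t_j=(4j-1)\omega$, and $\varphi(z)=\max\{0,1-z^2\}^s$. For $j=1,\dots,n$, define
$$\varphi_j^\pm(t,y)=\varphi\Big(\frac{t-t_j}\omega\Big)\,\varphi\Big(\frac{y\mp\omega}\omega\Big).$$
The supports have disjoint interiors and lie in $0\le t\le1/2$. For a small rational $\nu=\nu(s)>0$, use the running costs
$$\ell_i^\pm=\tfrac12\pm\nu\omega^s\sum_jA_{ij}(\varphi_j^+-\varphi_j^-),\qquad\ell_0=\tfrac12-\nu\omega^s\sum_j(\varphi_j^++\varphi_j^-).$$
The derivatives of $\omega^s\varphi_j^\pm$ of order less than $s$ are Lipschitz. Those of order at most $s$ are $O(1)$ almost everywhere. Since the supports do not overlap, small $\nu$ gives $\ell\in[1/4,3/4]$ and Assumption 1 for the fields $(\ell,0)$.

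(a) Every plan has $T\ge1/2$. Define
$$p_j^\pm=\frac{\int\varphi_j^\pm(t,y(t))\,dt}{\omega\int\varphi},\qquad\xi_j=p_j^+-p_j^-,\qquad D_j=1-p_j^+-p_j^-\ge0.$$
The cost formulas hold with $D=\sum_jD_j$ and $\theta=\nu\omega^{s+1}\int\varphi$. It remains to show that $1-|\xi_j|\lesssim D_j$.

If $y$ has no zero in $[t_j-\omega,t_j+\omega]$, one of $p_j^\pm$ vanishes, and $1-|\xi_j|=D_j$. Otherwise, $|y|\le\omega/2$ on a subinterval of length $\omega/2$. There, $\varphi((y-\omega)/\omega)+\varphi((y+\omega)/\omega)\le3/4$. Any such subinterval carries at least a fixed fraction of the integral of $\varphi((t-t_j)/\omega)$. Hence $D_j\gtrsim1\ge1-|\xi_j|$.

(b) Move to $y=\sigma_j\omega$ during $[t_j-3\omega,t_j-\omega]$, and stay there until $t_j+\omega$. Each move has length at most $2\omega$. After time $1/2$, continue with $u=0$ for time $\varepsilon$. ∎

### F. Proof for Lemma 5

Hidden constants in this proof depend only on $s$ and $\zeta$.

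*Case $N\le K$.* Let $n'$ be the largest power of two not exceeding $\min\{n,N'\}$. Split the coordinates into $n'$ groups of size at most $b=\lceil n/n'\rceil$. Read the entries of $z$ in group $l$ as the balanced base-13 digits of an integer $Y_l$. This integer vanishes only if all its digits do. At least $\zeta n/b\ge\zeta n'/2$ of the $Y_l$ are therefore nonzero.

Let $F$ be the Sylvester–Hadamard matrix of order $n'$. Since $\|FY\|_2=\sqrt{n'}\|Y\|_2$, we have $\|FY\|_\infty\ge\|Y\|_2\ge\sqrt{\zeta n'/2}$. Define $W$ by $Wz=13^{-b}FY$, padded with zero rows. Its entries lie in $[-1,1]$. As $b\le3+8n/N$,
$$n^{-s-1}\|Wz\|_\infty\gtrsim n^{-s-1}\sqrt{\min\{n,N\}}\ 13^{-8n/N}.$$
The right side decreases in $n$. We may thus evaluate it at $n=\kappa_2N\log(2+x)$, where $x=K/N\ge1$. For $\kappa_2\le1/21$, it is at least
$$\kappa_2^{-s-1/2}\,\varepsilon\,\frac{x^{s+1/2}}{(2+x)\log^{s+1}(2+x)}\gtrsim\kappa_2^{-s-1/2}\varepsilon.$$
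A sufficiently small $\kappa_2$ gives the claim.

*Case $N>K$.* Let $W$ have independent uniform entries $\pm1$. Put $\lambda=\log(2+N/K)>1$ and $k=\min\{\lceil\zeta n\rceil,\lceil\lambda/6\rceil\}$. We have $n\le\kappa_2Ke^{\lambda/2}$, $N'\ge Ke^\lambda/12$, and $e^{3k}\le e^{3+\lambda/2}$. Hence $N'e^{-3k}\ge6n$ for small $\kappa_2$.

Fix $z$, and split its support into $k$ blocks, each of size at least $\zeta n/(2k)$. For one row of $W$, the contribution $X$ of a block to the inner product is symmetric. It satisfies $\mathbb EX^2\ge\zeta n/(2k)$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Paley–Zygmund inequality gives
$$\mathbb P\big(X\ge\tfrac12\sqrt{\mathbb EX^2}\big)\ge3/32>e^{-3}.$$
The blocks are independent. The row's inner product with $z$ is thus at least $\sqrt{\zeta nk/8}$ with probability at least $e^{-3k}$.

All $N'$ rows fail with probability at most $e^{-6n}$. A union bound over at most $13^n$ vectors leaves failure probability below $0.05$. Outside that event, $k\gtrsim\min\{n,\lambda\}$ and $n\le\kappa_2H$ give
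$$n^{-s-1}\|Wz\|_\infty\gtrsim\min\{n^{-s},\ n^{-s-1/2}\sqrt\lambda\}\ge\kappa_2^{-s}\varepsilon.$$
Again, a sufficiently small $\kappa_2$ gives the claim. ∎

### G. Proof for Theorem 2

(a) Extend each plan to $[0,1]$ by keeping it at its endpoint. Lemma 2 covers the cost vectors by $e^{O(H)}$ balls of radius $\varepsilon/2$. Choose one plan for each ball that contains the cost of a plan.

(b) Apply Lemma 5 with $\zeta=1/4$, a fixed $\Lambda>3/\kappa_1$, $N'=\lfloor N/2\rfloor$, and $n=\lfloor\kappa_2H\rfloor$. Since $H\gtrsim\log(1/\varepsilon)$, we have $n\ge\max\{1,\kappa_2H/2\}$ for small $\varepsilon$. Take a successful matrix $W$. Use the costs $c_i^\pm$ of Lemma 4 with $A=W$, repeating one if $N$ is odd.

By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most $2^ne^{-n/8}$ points. Greedy selection thus gives $\Sigma\subseteq\{\pm1\}^n$ with $|\Sigma|\ge e^{n/8}$ and pairwise Hamming distances at least $n/4$.

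Suppose that a plan with vector $\xi$ $\varepsilon$-dominates $\pi_\sigma$. Its duration is at least $1/2$, so the inequalities for $c_i^+$ and $c_i^-$ give $\theta\|W(\xi-\sigma)\|_\infty\le3\varepsilon/2$. If this held for distinct $\sigma,\sigma'\in\Sigma$, we would have
$$3\varepsilon\ge\theta\|W(\sigma-\sigma')\|_\infty\ge\kappa_1\Lambda\varepsilon>3\varepsilon.$$
Hence each $\pi_\sigma$ with $\sigma\in\Sigma$ needs its own plan. ∎

### H. Proof for Theorem 3

*Step 1: Linear equations.* Take a formula as in Gap-ETH, with $v$ variables and $\mu$ clauses. We may assume that every variable occurs, so $v\le3\mu$ and $\mu=O(v)$. Represent true and false by $+1$ and $-1$. For each clause, introduce two new $\pm1$ variables, and require that they and the three literals sum to $1$. This is possible exactly when the clause is satisfied.

There are $n=v+2\mu$ variables. After padding with zero rows, write the residual of these equations as $z(\sigma)=B\sigma-e\in\{-6,\dots,6\}^n$. Each column of $B$ has $\ell_1$-norm at most $B_0$. If the formula is satisfiable, some residual is zero. In the other case of Gap-ETH, every residual has at least $\zeta_0\mu\ge\zeta_0n/5$ nonzero entries.

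*Step 2: The planning instance.* Use Lemma 5 with $\zeta=\zeta_0/5$ and a large constant $\Lambda$, specified in Step 3. Choose a rational $\varepsilon$ with
$$n/\kappa_2\le H(N,\varepsilon)\le4n/\kappa_2.$$
For large $n$, such an $\varepsilon$ can be found in polynomial time. Search the values $2^{-j}$ if $N$ is fixed, and the values $1/j$ if $N=\lceil\varepsilon^{-a}\rceil$. In both sequences $H\ge j^{\Omega(1)}$ for large $j$, and consecutive values of $H$ eventually differ by a factor less than $2$. In particular, $N$ is polynomial in $n$.

Let $N'=\lfloor(N-1)/2\rfloor\ge N/4$, and generate $W$. Set $A=WB/B_0\in[-1,1]^{N'\times n}$ and $b=We/B_0$. Use all costs of Lemma 4, repeating one if necessary. With $T_0=\frac12+\varepsilon$, assign the budgets
$$\bar c_i^\pm=\tfrac{T_0}2\pm\theta b_i,\qquad\bar c_0=\tfrac{T_0}2-\theta n.$$
This instance has a rational description of size polynomial in $n$.

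*Step 3: The gap.* If $z(\sigma)=0$, the $\varepsilon$-clear plan $\pi_\sigma$ meets every budget.

Conversely, suppose that a plan exceeds no budget by more than $\varepsilon$. Since $T\ge1/2$, we obtain $\theta D\le3\varepsilon/2$ and $\theta\|A\xi-b\|_\infty\le3\varepsilon/2$. Lemma 4(a) gives a sign vector $\sigma$ with $\theta\|\xi-\sigma\|_1\lesssim\varepsilon$. The entries of $A$ lie in $[-1,1]$, so
$$\frac\theta{B_0}\|Wz(\sigma)\|_\infty=\theta\|A\sigma-b\|_\infty\le\beta'\varepsilon,$$
where $\beta'$ depends only on $s$. Fix $\Lambda>\beta'B_0/\kappa_1$. In the unsatisfiable case, this inequality contradicts Lemma 5 whenever $W$ is successful.

*Step 4: Deciding the formula.* Suppose that an algorithm solves Problem 1 in time $O(e^{\kappa_3H})$. Run it for that long, with $c_0$ as the objective and the other budgets as constraints. Accept if it outputs a plan that exceeds no budget, including $\bar c_0$, by more than $\varepsilon$. The costs are integrals of rational piecewise polynomials, so this test takes time polynomial in $n$ and the output length.

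A satisfiable formula is accepted with probability at least $2/3$. A formula in the other case is accepted with probability at most $0.05$. The total time is $\operatorname{poly}(v)\,e^{O(\kappa_3v)}$, where the constant in the exponent depends only on $s,\zeta_0,B_0$. For small $\kappa_3$, this contradicts Gap-ETH. ∎

### I. Proof for Corollary 1

Put $\rho=\varepsilon h^{3/2}/8\gtrsim\eta^4$. By Appendix D, the polygon costs within any retained set are more than $\rho/2$ apart. All polygons lie in $\mathcal B_{L'}(0)$. Replacing the $g_i$ by polynomial fields of a suitable degree $p=O(\log(1/\eta))$ changes each cost by at most $\rho/8$.

The new cost vectors have $\ell_\infty$-norm $O(1)$ and are more than $\rho/4$ apart. They are a fixed linear function of the at most $d(p+1)^q$ moments $\int\gamma^\alpha\dot\gamma_r\,dt$, so they lie in a subspace of at most that dimension. By (F2) and (F3), each retained set has $\exp O(\log^{q+1}(1/\eta))$ elements. The operation count in Appendix D completes the proof. ∎

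## References

[1] Y. Razzaq, A. Theurkauf, N. Ahmed, and M. Lahijanian. Multi-objective kinodynamic motion planning with asymptotic Pareto optimality. arXiv:2607.15508, 2026.

[2] A. Censi et al. Liability, ethics, and culture-aware behavior specification using rulebooks. *ICRA*, 2019.

[3] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. *FOCS*, 2000.

[4] G. Tsaggouris and C. Zaroliagis. Multiobjective optimization: Improved FPTAS for shortest paths and non-linear objectives with applications. *Theory of Computing Systems*, 45, 2009.

[5] A. Kasperski and P. Zieliński. On the approximability of minmax (regret) network optimization problems. *Information Processing Letters*, 109, 2009.

[6] S. Li, C. Xu, and R. Zhang. Polylogarithmic approximations for robust s-t path. *ICALP*, 2024.

[7] I. M. Mitchell and S. Sastry. Continuous path planning with multiple constraints. *CDC*, 2003.

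[8] A. Kumar and A. Vladimirsky. An efficient method for multiobjective optimal control and optimal control subject to integral constraints. *Journal of Computational Mathematics*, 28, 2010. arXiv:0901.3977.

[9] Y. Li, Z. Littlefield, and K. E. Bekris. Asymptotically optimal sampling-based kinodynamic planning. *International Journal of Robotics Research*, 35, 2016.

[10] T. M. Vielmetti, D. Cherenson, and D. Panagou. Multi-objective kinodynamic planning in stochastic environments. arXiv:2607.19284, 2026.

[11] A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14, 1959.

[12] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[13] B. Carl. Inequalities of Bernstein–Jackson-type and the degree of compactness of operators in Banach spaces. *Annales de l'Institut Fourier*, 35, 1985.

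[14] M. Sh. Birman and M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik*, 73, 1967.

[15] N. N. Krasovskii and A. I. Subbotin. *Game-Theoretical Control Problems*. Springer, 1988.

[16] M. Charikar, A. Newman, and A. Nikolov. Tight hardness results for minimizing discrepancy. *SODA*, 2011.

[17] N. S. Bakhvalov. On the approximate calculation of multiple integrals. *Vestnik Moskov. Univ.*, no. 4, 1959.

[18] B. Donald, P. Xavier, J. Canny, and J. Reif. Kinodynamic motion planning. *Journal of the ACM*, 40, 1993.

[19] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

[20] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.

[21] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43, 1991.
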